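# Trading Margins for Clusters to Predict the Labeling of a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbster's POUNCE algorithm combines a nearest neighbor step with a perceptron-like step. Its mistake bound $B$ is the sum of a cluster term and a margin term. We ask what either method achieves alone, given the best geometry that can be built from the unlabeled graph. For every graph and budget $K$ we construct a metric in which nearest neighbor makes $O(BK)$ mistakes whenever $B\le K$, regardless of the size of the graph. This is optimal: the price of dropping the perceptron step is quadratic, and the budget must be known. The phenomenon is special to graphs, since there are classes with constant margin on which nearest neighbor fails in every metric. Conversely, every graph has a kernel with margin bound $O(Bf(B))$ on all labelings if and only if $\sum_j 1/f(2^j)$ converges.

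## 1 Introduction

In online graph labeling a learner is shown a weighted graph whose $n$ vertices carry hidden labels $\mathbf y\in\{-1,1\}^n$. An adversary names vertices one at a time. The learner guesses each label before it is revealed and pays for every wrong guess. Herbster [12] introduced the POUNCE algorithm for this game and proved that it makes at most $B(\mathbf y)+1$ mistakes, where

$$B(\mathbf y):=\min_{\rho\ge0}\ \{\mathcal N(\rho)+\rho\|\mathbf y\|^2\}.\tag{1}$$

Here $\mathcal N(\rho)$ is the number of sets of resistance diameter at most $\rho$ needed to cover the graph, and $\|\mathbf y\|^2$ is four times the weight of the cut. The bound has no explicit dependence on $n$.

The two terms of (1) stand for two kinds of structure, clusters and linear separation, and POUNCE has a mechanism for each. It finds the nearest vertex on which it has erred, and then corrects that vertex's label with a linear function. Both mechanisms use the geometry of effective resistance. A learner that previews the graph could, however, build any geometry it likes. Are the two kinds of structure really different, or would one mechanism suffice in a better geometry?

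Our main result is that margin structure on a graph can be converted into cluster structure. Given a budget $K$, Theorem 2 provides one hierarchical clustering that describes every labeling with $B(\mathbf y)\le K$ by $O(B(\mathbf y)K)$ clusters, all within $O(K)$ levels of the root. In the associated ultrametric, the mistakes of a nearest neighbor algorithm satisfy

$$|\mathcal M|=O\big(B(\mathbf y)\min\{K,\log n\}\big).\tag{2}$$

The earlier nearest neighbor bounds for general graphs that we know of all grow with $n$, even when $B(\mathbf y)$ is constant.

In Section 5 we show that the product $B(\mathbf y)K$ cannot be improved by any choice of metric. The best size-independent guarantee for nearest neighbor at budget $K$ is therefore $\Theta(K^2)$. Without a budget there is no size-independent guarantee at all. We also show that (2) is not a consequence of large margin alone: conjunctions over five attributes cost the perceptron a constant number of mistakes, yet defeat nearest neighbor in every metric.

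In Section 6 we convert in the other direction. With a budget, a suitable kernel has margin bound $O(K)$. Without one, the loss is governed by a Kraft-type inequality, so that $B\log B\,(\log\log B)^2$ is attainable and $B\log B\log\log B$ is not. The table collects the size-independent guarantees.

| | Geometry built for a budget $K$ | One geometry for all labelings |
|---|---|---|
| POUNCE [12] | $K+1$ | $B+1$ |
| Nearest neighbor, best metric | $\Theta(K^2)$ | no function of $B$ |
| Margin bound, best kernel | $O(K)$ | $O(Bf(B))$ iff $\sum_j1/f(2^j)<\infty$ |

## 2 Background

Nearest neighbor with only its mistakes in memory is Hart's condensed rule [10]. On worst-case sequences, nearest neighbor is usually analyzed through a positive separation between the classes in a given metric; see [12, Section 5] and [6]. In our problem the metric is chosen by the learner and must serve many labelings at once.

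### 2.1 Prediction on a Graph with Nearest Neighbor

Herbster and Pontil [14] showed that nearest neighbor in the geodesic metric can make linearly many mistakes where the perceptron makes a constant number. Herbster, Lever and Pontil [13] changed the metric. They ordered the vertices along a *spine*, the depth-first traversal of a spanning tree, and obtained $O(\Phi\log n)$ mistakes on an unweighted graph with cut size $\Phi$. Cesa-Bianchi, Gentile, Vitale and Zappella [5] drew the spanning tree at random. On unweighted graphs this gives $O(\Phi^r\log n)$ expected mistakes, where $\Phi^r$ weights each cut edge by its effective resistance. The randomized form of Theorem 2 replaces this $\log n$ by $\min\{K,\log n\}$, for arbitrary edge weights.

We take the spine from [13] and the random tree from [5]. Our deterministic spine comes from a spectrally thin tree [11, 2], whose existence rests on the solution of the Kadison–Singer problem [17]. The new step is to cut the spine into a hierarchy whose relevant depth is independent of $n$. Its progress measure resembles the radius increments used for core-sets [3]. Obtaining bounded depth from a linear order together with a stability condition is also a theme in structural graph theory [18].

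### 2.2 A Star is Hard for the Natural Metrics

Consider a star with unit weights, except for one leaf $z$ whose edge has weight 2. Label only $z$ positive. The resistance diameter is at most 2 and $\|\mathbf y\|^2=8$, so $B(\mathbf y)\le17$. Every other leaf is at resistance $3/2$ from $z$ and at resistance 2 from the remaining leaves. Once $z$ has been presented, nearest neighbor in the resistance metric errs on every leaf. On a spine it can still be made to err $\Omega(\log n)$ times, by approaching $z$ through distances that shrink by a factor of three.

In fact, every $n$-point metric without ties has a point that becomes the nearest neighbor of $\Omega(\sqrt{\log n/\log\log n})$ others in a suitable order of presentation [1, Theorem 3]. Any size-independent bound must therefore use ties. We will break them by a simple rule, and our lower bounds will allow any deterministic rule based on the observed labels and distances.

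## 3 Preliminaries

Let $\mathbf G$ be the Laplacian of a connected graph on $V=\{1,\dots,n\}$, $n\ge2$, with edge weights $A_e>0$. Write $\langle\mathbf u,\mathbf w\rangle:=\mathbf u^\top\mathbf G\mathbf w$, so that $\|\mathbf u\|^2=\sum_{e=(i,j)}A_e(u_i-u_j)^2$. The vectors $\mathbf v_i:=\mathbf G^+\mathbf e_i$ span a space $\mathcal H$ on which this is an inner product. For all $\mathbf u\in\mathbb R^n$,

$$\langle\mathbf u,\mathbf v_i-\mathbf v_j\rangle=u_i-u_j,\qquad r(i,j):=\|\mathbf v_i-\mathbf v_j\|^2.\tag{3}$$

We identify $\mathbf u$ with the element of $\mathcal H$ that differs from it by a constant. The function $r$ is the effective resistance, and it is a metric [15]. For an edge $e=(i,j)$ put $r_e:=r(i,j)$. An edge is *cut* if its ends have different labels. Let

$$\Phi(\mathbf y):=\sum_{e\text{ cut}}A_e=\tfrac14\|\mathbf y\|^2,\qquad\Phi^r(\mathbf y):=\sum_{e\text{ cut}}A_er_e.$$

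Note that $1\le B(\mathbf y)\le n$. For an integer $K\ge1$ let $\rho_K$ be the least $\rho\ge0$ with $\mathcal N(\rho)\le K$. If $B(\mathbf y)\le K$ then the minimizer in (1) is at least $\rho_K$, so

$$\rho_K\|\mathbf y\|^2\le B(\mathbf y)\le K.\tag{4}$$

We state our results for labelings of all of $V$. They also apply when labels exist only on a known subset $X$. The Schur complement of $\mathbf G$ on $X$ is the Laplacian of a connected graph with the same resistances. By [12, Theorem 5], the squared norm of $\mathbf y$ in that graph is the least $\|\mathbf u\|^2$ over real classifiers with $u_i\,\mathbf y(i)\ge1$ on $X$.

### 3.1 Nearest Neighbor on a Hierarchy

As in [12], a *discrepancy* is a symmetric function $d$ with values in $[0,\infty]$ that vanishes exactly on the diagonal, and the first trial always counts as a mistake. Figure 1 gives our algorithm. It is POUNCE with the weight vector removed and a tie-breaking rule added. Each stored example remembers how isolated it was on arrival, much as a point in a cover tree has a level [4].

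> **Input:** a discrepancy $d$ and a sequence of points $x_1,x_2,\dots$
> **Initialization:** $\mathcal M=\{1\}$; $\delta_1=\infty$; receive $\mathbf y(x_1)$.
> **for** $t=2,3,\dots$ **do**
>   $\delta_t=\min_{s\in\mathcal M}d(x_t,x_s)$; $\ T_t=\{s\in\mathcal M:d(x_t,x_s)=\delta_t\}$
>   $\eta_t=\max\{s\in T_t:\delta_s\ge\delta_t\}$, or $\max T_t$ if this set is empty
>   **Predict** $\mathbf y(x_{\eta_t})$ and **receive** $\mathbf y(x_t)$
>   **if** the prediction was wrong **then** $\mathcal M=\mathcal M\cup\{t\}$
>
> **Fig. 1.** Nearest neighbor among the mistakes

A *hierarchy* $\mathcal P$ is a rooted tree of nonempty subsets of $V$, called clusters. Its root is $V$, at depth 0, and its leaves are the singletons. The children of each non-singleton cluster partition it into at least two parts. For $x\ne x'$ let $d_{\mathcal P}(x,x'):=2^{-k}$, where $k$ is the depth of the smallest cluster containing both. This is an ultrametric.

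A set is *pure* if $\mathbf y$ is constant on it, and *mixed* otherwise. For a mixed cluster $I$ define

$$\operatorname{ex}(I):=\min_{\sigma=\pm1}\big|\{J\text{ a child of }I:\ \mathbf y\not\equiv\sigma\text{ on }J\}\big|,$$

and let $\Delta_{\mathcal P}(\mathbf y):=\sum_{I\text{ mixed}}\operatorname{ex}(I)$. This is the size of a description of $\mathbf y$ by clusters. Mark the root and the $\Delta_{\mathcal P}(\mathbf y)$ exceptional children, each with its label if pure and its minimizing $\sigma$ if mixed. Then every vertex has the sign of the smallest marked cluster containing it.

**Lemma 1.** *With $d=d_{\mathcal P}$, the algorithm of Figure 1 makes at most $2\Delta_{\mathcal P}(\mathbf y)+1$ mistakes on any sequence.*

*Proof.* A stored point is never mispredicted again, so the stored points are distinct. Charge a mistake $t>1$ to the smallest cluster that contains both $x_t$ and an earlier stored point. The set $T_t$ indexes the earlier stored points in that cluster, which is therefore mixed.

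Fix a mixed cluster $I$ of depth $k$. Let $s_1<\dots<s_q$ be the trials on which a child of $I$ receives its first stored point. A stored point $x_s\in I$ has $\delta_s\ge2^{-k}$ exactly when $s$ is in this list. The mistakes charged to $I$ are $s_2,\dots,s_q$, and hence $\eta_{s_j}=s_{j-1}$. Thus the labels of $x_{s_1},\dots,x_{s_q}$ alternate. Each sign occurs in at least $(q-1)/2$ different children, so $q-1\le2\operatorname{ex}(I)$. □

## 4 Nearest Neighbor Alone

**Theorem 2.** *Let $K\ge1$ be an integer and let $h:=\min\{4K,\lceil\log_2n\rceil\}$. Every connected weighted graph has a hierarchy $\mathcal P$ such that, for every labeling with $B(\mathbf y)\le K$, all mixed clusters have depth less than $h$ and*

$$\Delta_{\mathcal P}(\mathbf y)\le96\,h\,B(\mathbf y).$$

*Consequently the algorithm of Figure 1 with $d=d_{\mathcal P}$ satisfies, on every sequence,*

$$|\mathcal M|\le192\,h\,B(\mathbf y)+1.\tag{5}$$

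*Moreover, a random hierarchy can be built in expected polynomial time such that, for each fixed labeling with $B(\mathbf y)\le K$,*

$$\mathbb E|\mathcal M|\le12\,h\,\Phi^r(\mathbf y)+1\le24\,h\,B(\mathbf y)+1.\tag{6}$$

In (6) the sequence of vertices may depend on the hierarchy. Both hierarchies have fewer than $2n$ clusters, and the learner needs nothing else from the graph.

### 4.1 Proof of Theorem 2

We first find a spine along which every labeling changes sign only $O(B(\mathbf y))$ times. We then define a weight on sets of vertices, and use it to cut the spine into a shallow hierarchy.

**Theorem 3** (Anari and Oveis Gharan [2, Theorem 1.2])**.** *Let $\mu$ be a homogeneous strongly Rayleigh distribution on subsets of $\{1,\dots,m\}$ with all marginals at most $\epsilon_1$. Let $\mathbf a_1,\dots,\mathbf a_m$ be vectors in a Euclidean space with $\|\mathbf a_f\|^2\le\epsilon_2$ and $\sum_f\langle\mathbf u,\mathbf a_f\rangle^2=\|\mathbf u\|^2$ for all $\mathbf u$. Then some $S$ in the support of $\mu$ satisfies, for all $\mathbf u$,*

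$$\sum_{f\in S}\langle\mathbf u,\mathbf a_f\rangle^2\le\big(4(\epsilon_1+\epsilon_2)+2(\epsilon_1+\epsilon_2)^2\big)\|\mathbf u\|^2.$$

We use this only for the *random spanning tree*, drawn with probability proportional to the product of its edge weights. That distribution is homogeneous and strongly Rayleigh [2], and contains $e$ with probability $A_er_e$ [16].

**Lemma 4.** *Some spanning tree $T$ satisfies $\sum_{e=(i,j)\in T}(u_i-u_j)^2/r_e\le8\|\mathbf u\|^2$ for all $\mathbf u$.*

*Proof.* Fix $\epsilon>0$ and split each edge $e=(i,j)$ into $k_e:=\lceil A_er_e/\epsilon\rceil$ parallel copies of weight $A_e/k_e$. The Laplacian is unchanged. Give each copy the vector $\sqrt{A_e/k_e}\,(\mathbf v_i-\mathbf v_j)\in\mathcal H$. Its squared norm and its marginal both equal $A_er_e/k_e\le\epsilon$. By (3) and Theorem 3, some spanning tree satisfies

$$\sum_{e=(i,j)\in T}\frac{A_e}{\epsilon k_e}(u_i-u_j)^2\le(8+8\epsilon)\|\mathbf u\|^2\quad\text{for all }\mathbf u.$$

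The original graph has finitely many spanning trees, so one of them works along a sequence $\epsilon\to0$. Along it, $A_e/(\epsilon k_e)\to1/r_e$. □

The next lemma shows that an inequality of this form captures both terms of (1), at all scales at once.

**Lemma 5.** *Suppose that numbers $p_e\ge0$ satisfy*

$$\sum_{e=(i,j)}p_e\,\frac{(u_i-u_j)^2}{r_e}\le c\|\mathbf u\|^2\quad\text{for all }\mathbf u.\tag{7}$$

*Then $\sum_{e\text{ cut}}p_e\le2c\,B(\mathbf y)$ for every labeling $\mathbf y$.*

*Proof.* Fix $\rho\ge0$. Taking $\mathbf u=\mathbf y$ in (7) shows that the cut edges with $r_e\le8\rho$ contribute at most $2c\rho\|\mathbf y\|^2$.

Partition $V$ into $\mathcal N(\rho)$ sets of diameter at most $\rho$ and choose a representative of each. Let $U\subseteq\mathcal H$ be spanned by the differences of the representatives' vectors, so that $\dim U<\mathcal N(\rho)$. Every $\mathbf v_i-\mathbf v_j$ lies within $2\sqrt\rho$ of $U$. If $e=(i,j)$ has $r_e>8\rho$, the projection of $\mathbf v_i-\mathbf v_j$ on $U$ thus has squared norm at least $r_e-4\rho\ge r_e/2$. Summing (7) over an orthonormal basis of $U$ gives $\sum_{e:\,r_e>8\rho}p_e\le2c\,\mathcal N(\rho)$. Add the two estimates and minimize over $\rho$. □

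**Lemma 6.** *There is an integer-valued function $W$ on subsets of $V$, depending only on the graph and $K$, with the following properties. Singletons have weight 1, and $W(V)\le K2^K$. If $B(\mathbf y)\le K$, and $\mathbf y$ equals $+1$ on $S^+\subseteq S$ and $-1$ on $S^-\subseteq S$, then*

$$W(S^+)+W(S^-)\le\tfrac32W(S).\tag{8}$$

*For rational edge weights, $W$ can be evaluated in polynomial time.*

*Proof.* Farthest-first traversal [8] in the metric $r$ partitions $V$ into at most $K$ sets $Z_j$ whose largest diameter $R$ is at most $2\rho_K$. Put $\lambda:=2K/R$ if $R>0$, and $\lambda:=0$ otherwise.

For a distribution $\mu$ on vertices let $\mathbf m_\mu:=\sum_i\mu_i\mathbf v_i$. For nonempty $S$ define

$$\operatorname{var}(S):=\max_\mu\sum_i\mu_i\|\mathbf v_i-\mathbf m_\mu\|^2=\max_\mu\tfrac12\sum_{i,j}\mu_i\mu_j\,r(i,j),$$

where $\mu$ ranges over distributions on $S$. This is monotone in $S$. It maximizes a concave quadratic over a simplex, so it can be computed in polynomial time. Set

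$$W(S):=\sum_{j:\,S\cap Z_j\ne\emptyset}2^{\lfloor\lambda\operatorname{var}(S\cap Z_j)\rfloor}.$$

Singletons have weight 1. Since $\operatorname{var}(Z_j)\le R/2$, we have $W(V)\le K2^K$.

It suffices to prove (8) term by term, so assume $S\subseteq Z_j$. If $S^+$ or $S^-$ is empty, monotonicity gives (8). Otherwise $R>0$, and (4) gives $\|\mathbf y\|^2\le\lambda$. Let $\mu^\pm$ attain $\operatorname{var}(S^\pm)$, with means $\mathbf m^\pm$. By (3), $\langle\mathbf y,\mathbf m^+-\mathbf m^-\rangle=2$, whence $\|\mathbf m^+-\mathbf m^-\|^2\ge4/\lambda$. The equal mixture of $\mu^+$ and $\mu^-$ shows that

$$\operatorname{var}(S)\ge\frac{\operatorname{var}(S^+)+\operatorname{var}(S^-)}2+\frac{\|\mathbf m^+-\mathbf m^-\|^2}4\ge\min_\pm\operatorname{var}(S^\pm)+\frac1\lambda.$$

So one of $W(S^+)$ and $W(S^-)$ is at most $W(S)/2$, and the other is at most $W(S)$. □

*Proof of Theorem 2.* Order $V$ by first visits in a depth-first traversal of a spanning tree $T$. For an interval $I$ of this order, let $\operatorname{alt}(I)$ count the consecutive pairs in $I$ with different labels. The traversal uses each tree edge twice, so $\operatorname{alt}(V)$ is at most twice the number of cut edges of $T$. For the tree of Lemma 4, Lemma 5 with $p_e=1_{e\in T}$ and $c=8$ gives

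$$\operatorname{alt}(V)\le32B(\mathbf y).\tag{9}$$

For the random spanning tree, Lemma 5 with $p_e=A_er_e$ and $c=1$ gives

$$\mathbb E\operatorname{alt}(V)\le2\Phi^r(\mathbf y)\le4B(\mathbf y).\tag{10}$$

*The hierarchy.* All clusters will be intervals. Let $I$ be a cluster with $|I|\ge2$. If $W(I)=1$, its children are its singletons. Otherwise call $J\subseteq I$ *light* if $W(J)\le\frac34W(I)$. Singletons are light because $W(I)\ge2$. Cut $I$ into two halves whose sizes differ by at most one. From each half, repeatedly remove the longest light initial interval. The removed intervals are the children of $I$.

*Depth.* Let $B(\mathbf y)\le K$. Applying (8) to two singletons shows that every mixed cluster has weight at least 2. The ancestors of a mixed cluster are mixed. Hence a mixed cluster $I$ of depth $k$ satisfies

$$2\le W(I)\le(3/4)^kK2^K,\qquad2\le|I|\le\lceil n/2^k\rceil.$$

The first chain gives $(4/3)^k\le K2^{K-1}<3^K<(4/3)^{4K}$. The second gives $2^k<n$. Thus $k<h$.

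*Exceptions.* Let $I$ be mixed. For each child $J$ that is not last in its half, let $J'$ be $J$ together with the next vertex. By construction $W(J')>\frac34W(I)$. So by (8), all the pure sets $J'$ have the same label. No consecutive pair lies in two of the sets $J'$, so at most $\operatorname{alt}(I)$ of them are mixed. Counting also the last child of each half,

$$\operatorname{ex}(I)\le\operatorname{alt}(I)+2\le3\operatorname{alt}(I).$$

Clusters of equal depth are disjoint, and therefore $\Delta_{\mathcal P}(\mathbf y)\le3h\operatorname{alt}(V)$. The bounds now follow from (9), (10) and Lemma 1. The randomized construction samples one spanning tree and evaluates $W$ polynomially many times. □

## 5 The Limits of Nearest Neighbor

By a *nearest neighbor rule* for a discrepancy $d$ we mean a deterministic learner that stores at least its mistakes and predicts the label of a nearest stored point. Its choice among tied points may be any function of the past labels and of the discrepancies among $x_1,\dots,x_t$. Figure 1 is one such rule. The mistakes of a rule *on a labeling* are its mistakes on the worst sequence.

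**Theorem 7.** *For all integers $h\ge2$ and $m\ge1$ there is a weighted tree with the following property. Suppose that a nearest neighbor rule, for any discrepancy, makes fewer than $m$ mistakes on every labeling with $B(\mathbf y)\le16h+1$. Then for each $s\in\{1,\dots,h\}$ it makes at least $sh$ mistakes on some labeling with $B(\mathbf y)\le16s+1$.*

Thus any rule with a size-independent guarantee at budget $K$, however weak, must pay the product $B(\mathbf y)K$ in (5). Taking $m=h^2$ and $s=h$ shows that the best guarantee at budget $K$ is $\Omega(K^2)$. Further, no nondecreasing function $g$ allows every graph a rule with at most $g(B(\mathbf y))$ mistakes on all labelings. To see this take $s=1$, $h>g(17)$ and $m>g(16h+1)$.

Our second lower bound concerns general kernels. Write $[b]:=\{1,\dots,b\}$. A *pattern* on $[b]^h$ is a set $S$ of pairs $(j,a)\in[h]\times[b]$ with distinct first entries. A point $x$ *extends* $S$ if $x_j=a$ for all $(j,a)\in S$. The *conjunction* $\mathbf y_S$ is positive exactly on the points extending $S$.

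Encode $x\in[b]^5$ by five indicator vectors and a constant 1, so that its squared norm is 6. Weight 2 on each pair in $S$, with bias $1-2|S|$, realizes $\mathbf y_S$ with unit margin and squared norm at most 101. By Novikoff's theorem [19] the perceptron makes at most 606 mistakes, whatever $b$ is.

**Theorem 8.** *For every $m$ there is a $b$ such that every nearest neighbor rule, for every discrepancy on $[b]^5$, makes at least $m$ mistakes on some conjunction.*

### 5.1 Proofs of Theorems 7 and 8

For $x,z\in[b]^h$ let $x\wedge z:=\{(j,x_j):x_j=z_j\}$. Both proofs use a canonical form for successful discrepancies, in the spirit of Erdős and Rado [7]. The obstruction is the one from Section 2.2 and [1]. Call distinct points $z,x^1,\dots,x^m$ a *claw* if $d(x^t,z)<d(x^t,x^s)$ for all $s<t$. If only $z$ is positive, every nearest neighbor rule errs on every point of this sequence.

**Lemma 9.** *For all $h\ge1$ and $m\ge2$ there is a $b$ with the following property. Suppose that a nearest neighbor rule for a discrepancy $d$ on $[b]^h$ makes fewer than $m$ mistakes on every labeling with one positive point. Then there are a subgrid $Q=Q_1\times\dots\times Q_h$, with $|Q_j|=2m$, and a function $D$ such that:*

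*(a) $d(x,z)=D(x\wedge z)$ for all distinct $x,z\in Q$;*

*(b) if $S\subsetneq S'$ are patterns on $Q$ with $|S'|<h$, and the rule makes fewer than $m$ mistakes on $\mathbf y_{S'}$, then $D(S')<D(S)$.*

*Proof.* By hypothesis there is no claw. We use the product Ramsey theorem [9, Section 5.1]: given $k_1,\dots,k_h$ and $L$, for large enough $b$ every two-coloring of $\prod_j\binom{[b]}{k_j}$ is constant on $\prod_j\binom{C_j}{k_j}$ for some $L$-element sets $C_j\subseteq[b]$.

The *type* of a triple $(x,z,w)$ records the order relations, including equalities, among $x_j,z_j,w_j$ in each coordinate $j$. A triple of a given type is determined by the sets $\{x_j,z_j,w_j\}$. Apply the Ramsey theorem successively to each of the finitely many types. We obtain a subgrid on which the truth of $d(x,z)<d(x,w)$ depends only on the type of $(x,z,w)$. Identify this subgrid, preserving order, with $[L]^h$, where $L:=4m^2+m$.

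*Claim.* Let $x,z,w\in[L]^h$ with $x\ne z$ and $x\wedge z=x\wedge w=S$. Suppose that in each coordinate $j$ not fixed by $S$ we have $|x_j-w_j|\ge m$, and $z_j$ lies outside the closed interval between $x_j$ and $w_j$. Then $d(x,z)\ge d(x,w)$.

To prove the claim, choose $x^1,\dots,x^m$ extending $S$ whose other coordinates move strictly monotonically from $w_j$ to $x_j$. For $s<t$, the triple $(x^t,z,x^s)$ has the type of $(x,z,w)$. If $d(x,z)<d(x,w)$, then $z,x^1,\dots,x^m$ would be a claw.

(a) Take $Q_j:=\{2m,4m,\dots,4m^2\}$. Let $x,z,w\in Q$ with $x\ne z$ and $x\wedge z=x\wedge w=S$. Let $w'\in[L]^h$ extend $S$ and have $w'_j:=x_j-m\operatorname{sign}(w_j-x_j)$ in the other coordinates. The claim applies to $(x,z,w')$ and to $(x,w',w)$, so

$$d(x,z)\ge d(x,w')\ge d(x,w).$$

Exchanging $z$ and $w$ gives $d(x,z)=d(x,w)$. Now suppose that $x\wedge z=x'\wedge z'=S$ for two pairs of distinct points of $Q$. Choose $w\in Q$ with $x\wedge w=x'\wedge w=S$. Then $d(x,z)=d(x,w)=d(w,x')=d(x',z')$.

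(b) Choose $x^1,\dots,x^m\in Q$ extending $S'$ and $w^1,\dots,w^m\in Q$ extending $S$, with no coordinate value shared except as these patterns require. Two of the $x^t$ are at discrepancy $D(S')$, and all other pairs are at discrepancy $D(S)$.

If $D(S')>D(S)$, then $w^1,x^1,\dots,x^m$ is a claw. If $D(S')=D(S)$, the $2m$ points are equidistant, so the rule's prediction does not depend on which unseen point comes next. But $\mathbf y_{S'}$ is positive on the $x^t$ and negative on the $w^t$, so an adversary can force $m$ mistakes. Hence $D(S')<D(S)$. □

*Proof of Theorem 7.* We may assume $m\ge h^2$. Take $b$ from Lemma 9 and let the graph be the complete $b$-ary tree of depth $h$, with leaves $[b]^h$. Edges into leaves have weight 1, and all other edges have weight $h$. The resistance diameter is less than 4, so $B(\mathbf y)\le16\Phi(\mathbf y)+1$. A labeling positive on exactly $s$ leaves and nowhere else has $\Phi=s$. A labeling positive exactly on the subtree of a non-root internal vertex has $\Phi=h$.

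Let $z_{\le k}$ be the pattern formed by the first $k$ coordinates of a leaf $z$. The hypothesis covers all single leaves and all subtrees. Lemma 9, applied to the leaves, therefore gives

$$D(\emptyset)>D(z_{\le1})>\dots>D(z_{\le h-1})\qquad(z\in Q).\tag{11}$$

Form $s$ groups of $h$ points of $Q$. A group consists of a point $z$ and points $x^1,\dots,x^{h-1}$, where $x^k$ extends $z_{\le k}$. No other coordinate values are shared, within or between groups, which is possible because $sh\le2m$. Label the $s$ points $z$ positive and all other vertices negative.

Present the groups in turn. At the start of a group, both $z$ and $x^1$ are at discrepancy $D(\emptyset)$ from all earlier points, so the rule would predict the same label for either. Present first the one that it would mispredict; in the first group either will do. Then present the other. By (11) its unique nearest neighbor is the point just stored, so this is a second mistake. Finally present $x^2,\dots,x^{h-1}$. For $i<k$ we have $x^k\wedge x^i=z_{\le i}$, whereas $x^k\wedge z=z_{\le k}$. By (11) the unique nearest neighbor of $x^k$ is $z$. All $sh$ trials are mistakes. □

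*Proof of Theorem 8.* Assume $m\ge2$ and take $b$ from Lemma 9 with $h=5$. Suppose that a rule makes fewer than $m$ mistakes on every conjunction. Single points are conjunctions, so the lemma applies, and $D$ is strictly decreasing under inclusion. Let $S$ maximize $D$ among the one-element patterns on $Q$. After renaming coordinates, $S=\{(5,a)\}$.

Choose $x^1,\dots,x^m\in Q$ as follows. The points $x^t$ and $x^{t+1}$ agree in coordinates 1 and 2 when $t$ is odd, and in coordinates 3 and 4 when $t$ is even. The fifth coordinate of $x^t$ is $a$ exactly when $t$ is odd. No other values are shared.

The pattern $x^t\wedge x^{t-1}$ has two elements, so $d(x^t,x^{t-1})<D(S)$. For $s\le t-2$ the pattern $x^t\wedge x^s$ is $S$ or $\emptyset$, so $d(x^t,x^s)\ge D(S)$. Each point therefore has its predecessor as unique nearest neighbor. The labels $\mathbf y_S(x^t)$ alternate, so all $m$ trials are mistakes, a contradiction. □

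## 6 The Perceptron Alone

For a map $\phi$ from $V$ into a Hilbert space, Novikoff's bound on the mistakes of the perceptron is

$$\operatorname{Nov}_\phi(\mathbf y):=\max_i\|\phi(i)\|^2\cdot\min\{\|\mathbf u\|^2:\ \mathbf y(i)\langle\mathbf u,\phi(i)\rangle\ge1\text{ for all }i\},$$

taken to be infinite if no such $\mathbf u$ exists. The three-cluster example of [12] shows that for the Laplacian kernel this may exceed $B(\mathbf y)$ by an arbitrary factor. We determine how much of that gap survives the best choice of kernel.

**Theorem 10.** *Let $f:[1,\infty)\to[1,\infty)$ be nondecreasing, and put $\Sigma_f:=\sum_{j\ge0}1/f(2^j)$.*

*(a) For every graph and integer $K\ge1$, some $\phi$ has $\operatorname{Nov}_\phi(\mathbf y)\le4K$ whenever $B(\mathbf y)\le K$.*

*(b) If $\Sigma_f<\infty$, then for every graph some $\phi$ has $\operatorname{Nov}_\phi(\mathbf y)\le12\,\Sigma_f\,B(\mathbf y)f(B(\mathbf y))$ for all $\mathbf y$.*

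*(c) If $\Sigma_f=\infty$, then for every $c>0$ there is a weighted tree on which no $\phi$ has $\operatorname{Nov}_\phi(\mathbf y)\le c\,B(\mathbf y)f(B(\mathbf y))$ for all $\mathbf y$.*

*Proof.* (a) Partition $V$ into at most $K$ sets of diameter at most $\rho_K$, and let $\pi(i)$ be a fixed representative of the set containing $i$. With the standard inner product on $\mathbb R^n$, define

$$\phi_K(i):=\big(\mathbf e_{\pi(i)},\ (\mathbf v_i-\mathbf v_{\pi(i)})/\sqrt{\rho_K}\big)\in\mathbb R^n\oplus\mathcal H,$$

where the second component is zero if $\rho_K=0$. Then $\|\phi_K(i)\|^2\le2$. Let the first component of $\mathbf u$ equal $\mathbf y$ on the representatives and zero elsewhere, and let the second be $\sqrt{\rho_K}\,\mathbf y$. By (3), $\langle\mathbf u,\phi_K(i)\rangle=\mathbf y(i)$. By (4), $\|\mathbf u\|^2\le K+B(\mathbf y)\le2K$.

(b) Put $\alpha_j:=1/f(\max\{1,2^{j-1}\})$ and $\phi:=\bigoplus_{j=0}^{\lceil\log_2n\rceil}\sqrt{\alpha_j}\,\phi_{2^j}$. Then $\|\phi(i)\|^2\le4\Sigma_f$. Given $\mathbf y$, write $B=B(\mathbf y)$ and use the classifier from (a), divided by $\sqrt{\alpha_j}$, in block $j=\lceil\log_2B\rceil$. Its squared norm is at most $(2^j+B)/\alpha_j\le3Bf(B)$.

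(c) Take the complete binary tree of depth $h$, with weight $2^j$ on the edges into depth $j$. Suppose that $\phi$ satisfies the bound, and scale it so that $\max_i\|\phi(i)\|=1$. Let $\mathbf m_a$ be the mean of $\phi$ over the leaves below a vertex $a$. If $a$ has children $a0$ and $a1$, put $\mathbf g_a:=(\mathbf m_{a0}-\mathbf m_{a1})/2$. Let $\gamma_j$ be the mean of $\|\mathbf g_a\|^2$ over the vertices $a$ of depth $j-1$. The identity

$$\tfrac12\big(\|\mathbf m_{a0}\|^2+\|\mathbf m_{a1}\|^2\big)=\|\mathbf m_a\|^2+\|\mathbf g_a\|^2$$

telescopes to give $\sum_{j=1}^h\gamma_j\le1$.

Fix $j$ and choose a sign $\sigma_a$ for each $a$ of depth $j-1$. Label the subtree of $a0$ by $\sigma_a$, the subtree of $a1$ by $-\sigma_a$, and all shallower vertices by $+1$. Then $\|\mathbf y\|^2=2^{2j+1}$. These subtrees and the shallower singletons show that $\mathcal N(2^{1-j})\le2^{j+1}$, so $B(\mathbf y)\le6\cdot2^j$.

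The mean of $\mathbf y(i)\phi(i)$ over the leaves is $2^{1-j}\sum_a\sigma_a\mathbf g_a$. It has inner product at least 1 with every unit-margin classifier, so its squared norm is at least $1/\operatorname{Nov}_\phi(\mathbf y)$. Averaging over all choices of signs,

$$2^{1-j}\gamma_j\ge\frac1{6c\,2^jf(2^{j+3})}.$$

Hence $\sum_{j=1}^h1/f(2^{j+3})\le12c$, which fails for large $h$. □

## 7 Discussion

On a graph, each of the two kinds of structure used by POUNCE can be expressed through the other, at a price that does not grow with the graph. The prices differ. Turning clusters into a margin costs a constant factor at a known scale, and slightly more than a logarithmic factor at an unknown one. Turning a margin into clusters squares the bound at a known scale, and has no size-independent price at an unknown one. POUNCE avoids all of these losses without tuning.

The proof of Theorem 2 separates the roles of the margin and the graph. Lemma 6 uses only Hilbert space geometry, and it limits the depth of the hierarchy. The spanning tree limits the number of exceptions at each depth. Theorem 8 shows that the first ingredient is not enough by itself.

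Several questions remain. POUNCE needs a margin only on the vertices actually queried, and need not know them in advance, whereas our hierarchy requires a labeling of a set known beforehand. We do not know whether one hierarchy can serve all partial labelings of small norm, and we have not treated signed Laplacians. The trees of Theorem 7 are of Ramsey size, so the optimality of the $\log n$ branch of (2) is open. Finally, Theorem 10(c) limits margin *bounds*. It leaves open whether the perceptron with some fixed kernel actually makes $O(B(\mathbf y))$ mistakes on every labeling.

## References

1. P. Ágoston, A. Dumitrescu, A. Sagdeev, K. Singh, and J. Zeng. Maximizing the maximum degree in ordered nearest neighbor graphs. arXiv:2406.08913, 2024.
2. N. Anari and S. Oveis Gharan. The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. arXiv:1412.1143, 2014.
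3. M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *Proc. SODA*, 2003.
4. A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. In *Proc. ICML*, 2006.
5. N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *J. Mach. Learn. Res.*, 14, 2013.
6. S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. arXiv:2410.23644, 2024.
7. P. Erdős and R. Rado. A combinatorial theorem. *J. London Math. Soc.*, 25, 1950.
8. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38, 1985.
9. R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*, 2nd edition. Wiley, 1990.
10. P. E. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inform. Theory*, 14, 1968.
11. N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. In *Proc. SODA*, 2014.
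12. M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. In *Proc. ALT*, 2008.
13. M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *Advances in Neural Information Processing Systems 21*, 2008.
14. M. Herbster and M. Pontil. Prediction on a graph with a perceptron. In *Advances in Neural Information Processing Systems 19*, 2007.
15. D. Klein and M. Randić. Resistance distance. *J. Math. Chem.*, 12, 1993.
16. R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
17. A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.
18. J. Nešetřil, P. Ossona de Mendez, R. Rabinovich, and S. Siebertz. Linear rankwidth meets stability. In *Proc. SODA*, 2020.
19. A. Novikoff. On convergence proofs for perceptrons. In *Proc. Sympos. Math. Theory of Automata*, 1963.
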